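# The Price of Incremental Gain in Neural System Level Synthesis: Sharp Rates for Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much performance is lost when a nonlinear disturbance-feedback policy must have incremental $\ell_2$ gain at most $\gamma$. We consider discrete-time systems made contracting by a base controller, with bounded i.i.d. disturbances of bounded density, an additional input confined to a box, and a possibly nonconvex long-run average cost. We prove that the worst-case gap to the best causal policy has exact order $\gamma^{-1/3}$ for Lipschitz problems and $\gamma^{-2/5}$ for smooth ones. Both rates are attained by ReLU Recurrent Equilibrium Networks (RENs) that carry the standard certificate of gain $\gamma$ and, in fixed dimension, have size polynomial in $\gamma$. The lower bounds hold for all causal policies, already for a linear plant. They match up to a constant when the input dimension may grow with $\gamma$, and up to an arbitrarily small loss in the exponent for a single fixed problem. In this setting, Neural System Level Synthesis therefore contains policies that approach the global optimum at the best possible worst-case rate.

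## I. Introduction

A class of control policies that is stabilizing by design should also contain policies of nearly optimal cost. Furieri, Galimberti and Ferrari-Trecate [1] showed that, given a strongly stabilizing base controller, every stabilizing policy is obtained by adding a stable operator driven by the reconstructed disturbances. Their Neural System Level Synthesis (Neur-SLS) takes this operator to be a Recurrent Equilibrium Network (REN) [2]. They cautioned that RENs might be too narrow a class to benefit from this completeness, and left open how close Neur-SLS can come to the global optimum. The architecture has since been extended to model mismatch and output feedback [3]–[5]; see [6] for a survey.

The question becomes quantitative once the sensitivity of the policy is limited. Every contracting REN certified as in [2] has a finite incremental gain $\gamma$, and robustness to model errors is obtained by prescribing it [3], [7]. An optimal policy may have no finite incremental gain. It may switch between distant actions, and a small change in one disturbance may alter all later decisions.

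Two lines of work bear on this conflict. The first concerns *approximation by certified networks*. RENs approximate contracting and Lipschitz systems [2], [8], and norm-constrained feedforward networks approximate all static 1-Lipschitz maps [9], [10]. These results start from a target that is already Lipschitz. The second concerns *approximation of optimal feedback laws*, by discretization [11] or by Lipschitz and neural laws [12]. A Lipschitz feedback law, however, can produce a closed loop of infinite incremental gain. To our knowledge, neither line determines the cost of a gain bound over an infinite horizon.

### A. Contributions

For contracting base loops, box-constrained inputs, and bounded i.i.d. disturbances with bounded density, we determine this cost in the worst case.

- Theorem 1 constructs a REN with certified gain $\gamma$ whose average cost exceeds the optimum over all causal policies by $O(\gamma^{-1/3})$. The bound is $O(\gamma^{-2/5})$ when the dynamics and cost have Lipschitz derivatives in the state. The constants do not depend on the state or input dimension.
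- Theorem 2 shows that no causal policy improves these exponents in the worst case, even if it is time-varying, has infinite memory and carries no certificate. Bounds on higher derivatives do not improve $2/5$.

The results concern the best policy in a class. They do not say that gradient descent finds it.

The upper bound rests on a quantizer whose thresholds move with the age of each sample. The lower bound rests on a cost that makes the policy round each disturbance causally and remember the result. We borrow several tools. Turning a block procedure into a sliding-window one by markers read from the data is classical in source coding [13], and our marker rule is the winnowing rule of [14]. Centroid quantizers are known to be accurate to second order [15]. Lemma 4 is related to the proximal interpolants of [10]. Comparing noise sensitivity with surface area is standard for rounding schemes [16].

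**Notation:** $|\cdot|$ is the Euclidean norm and $\|\mathbf w\|_2^2=\sum_t|w_t|^2$. The set $\mathcal L_p$ consists of the causal operators that map $\ell_p$ into $\ell_p$. All policies are Borel measurable. The letter $C$ denotes constants that depend only on the numbers $(L,\rho,d)$ introduced below and may change from line to line.

## II. Problem Statement and Gain-Bounded Neural System Level Synthesis

We consider the architecture of [1] for a time-invariant plant and a static base controller $K'$:
$$x_t=f(x_{t-1},u_{t-1})+Gw_t,\qquad u_t=K'(x_t)+v_t,\qquad \mathbf v=\mathcal M(\mathbf w).$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $w_t\in W=[-1,1]^d$ and $x_0=Gw_0$. The matrix $G$ has full column rank, so $w_t$ can be reconstructed from the states and inputs. For a stage cost $l\ge0$, write $g(x,v)=f(x,K'(x)+v)$ and $\ell(x,v)=l(x,K'(x)+v)$. Then
$$x_t=g(x_{t-1},v_{t-1})+Gw_t. \tag{1}$$

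Fix a compact box $V\subset\mathbb R^m$ containing $0$. A *policy* is a causal operator $\mathcal M$ with values in $V$. Its cost is
$$J(\mathcal M)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,\ell(x_t,v_t),$$
and $J^\star$ is the infimum over all policies. This benchmark includes every causal state-feedback law with $u_t-K'(x_t)\in V$, whether or not it is continuous or stabilizing.

**Assumption 1** (order $s\in\{1,2\}$). There are $L\ge1$, $\rho\in(0,1)$ and a compact convex set $X$ with nonempty interior such that:

1. The $w_t$ are i.i.d., with a density on $W$ bounded by $L$.
2. $X$ contains $GW$ and $g(X\times V)+GW$. The maps $g$ and $\ell$ are continuous on $X\times V$. The numbers $\|G\|$, $\operatorname{diam}X$, $\max_V|v|$ and $\max_{X\times V}\ell$ are at most $L$.
3. Solutions of (1) that start in $X$ and share their inputs in $V$ and disturbances in $W$ satisfy $|x_t-x_t'|\le L\rho^t|x_0-x_0'|$.
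4. Each $\ell(\cdot,v)$ is $L$-Lipschitz on $X$. If $s=2$, then $g(\cdot,v)$ and $\ell(\cdot,v)$ also have $L$-Lipschitz derivatives on $X$.

We minimize $J$ under two requirements:

- **(R1)** $\mathcal M\in\mathcal L_p$ for every $p\in[1,\infty]$.
- **(R2)** $\mathcal M$ has *incremental gain at most $\gamma$*: $\|\mathcal M(\mathbf w)-\mathcal M(\mathbf w')\|_2\le\gamma\|\mathbf w-\mathbf w'\|_2$ for all sequences in $W$.

By [1, Theorem 2], (R1) gives an $\ell_p$-stable closed loop whenever $K'$ is $\ell_p$-input-state stabilizing, that is, whenever $(\mathbf w,\mathbf v)\mapsto(\mathbf x,\mathbf u)$ lies in $\mathcal L_p$.

We use RENs as defined in [2], with biases and the ReLU activation:
$$\begin{bmatrix}\xi_t\\ p_t\\ v_t\end{bmatrix}=\begin{bmatrix}A_1&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}\begin{bmatrix}\xi_{t-1}\\ \nu_t\\ w_t\end{bmatrix}+b,\qquad \nu_t=\max(p_t,0),\qquad \xi_{-1}=0. \tag{2}$$

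**Definition 1** ($\gamma$-REN). The model (2) is a *$\gamma$-REN* if there are $P\succ0$ and a diagonal $\Lambda\succ0$ such that
$$|\Delta\xi^+|_P^2-|\Delta\xi|_P^2+2\Delta\nu^{\mathsf T}\Lambda(\Delta p-\Delta\nu)+|\Delta v|^2<\gamma^2|\Delta w|^2 \tag{3}$$
for all nonzero $(\Delta\xi,\Delta\nu,\Delta w)$. Here $(\Delta\xi^+,\Delta p,\Delta v)$ is the image of this vector under the matrix in (2), and $|\xi|_P^2=\xi^{\mathsf T}P\xi$.

By [2, Theorem 1], a $\gamma$-REN is well posed, is contracting, and satisfies (R2). Inequality (3) is the certificate behind the unconstrained parametrization of gain-bounded RENs in [2].

## III. Main Result: The Optimal Trade-off Between Gain and Cost

**Theorem 1.** *Let Assumption 1 hold with order $s$. There is $C=C(L,\rho,d)$ such that, for every $\gamma\ge C$, some $\gamma$-REN $\mathcal M$ takes values in $V$, satisfies (R1), and has*
$$J(\mathcal M)\le J^\star+C\gamma^{-s/(2s+1)}.$$
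*For fixed dimensions, its numbers of states and neurons are polynomial in $\gamma$.*

For the converse we use a pure delay with a scalar disturbance:
$$x_t=(w_t,u_{t-1})\in\mathbb R^{1+m},\qquad K'=0,\qquad w_t\text{ i.i.d. uniform on }[0,1]. \tag{4}$$
Here $\mathcal M$ is the closed-loop map $\mathbf w\mapsto\mathbf u$, so the next result does not depend on the controller architecture.

**Theorem 2.** *Let $s\in\{1,2\}$ and consider the plant (4).*

1. *There are absolute constants $c,L_0>0$ with the following property. For every large $\gamma$ there are $m$, $V$ and $\ell$ satisfying Assumption 1 with order $s$ and $(L,\rho,d)=(L_0,\frac12,1)$, such that every policy satisfying (R2) has*
$$J(\mathcal M)\ge J^\star+c\,\gamma^{-s/(2s+1)}.$$
*For $s=2$, the cost is $C^\infty$, and its derivatives of each order are bounded independently of $\gamma$.*
2. *For every $\eta>0$ there are fixed $m$, $V$ and $\ell$ satisfying Assumption 1 with order $s$ such that, for all large $\gamma$, every policy satisfying (R2) has*
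$$J(\mathcal M)\ge J^\star+\gamma^{-s/(2s+1)-\eta}.$$
*For $s=2$, the cost can be taken of class $C^r$ for any prescribed finite $r$.*

The proofs occupy Sections IV and V. Together, the theorems show that restricting the search from all gain-bounded causal operators to certified RENs changes the worst-case gap by at most a constant factor.

**Remark 1.** Contraction cannot be replaced by the stability assumption of [1]. Let $x_t=\phi(x_{t-1})+w_t$, with $w_t$ uniform on $\{0.8\le|w|\le1\}$. Let $\phi$ be even and continuous, equal to $-x/2$ on $[0,0.5]$, to $-1/4$ on $[0.5,0.75]$ and to $1/4$ on $[0.8,\infty)$, and affine on $[0.75,0.8]$. Since $|\phi(x)|\le|x|/2$, the controller $K'=0$ is strongly $\ell_p$-input-state stabilizing. One has $b_t:=4\phi(x_t)=\prod_{i=1}^t\operatorname{sign}w_i$.

For $\ell=(v-4\phi(x))^2$ and $V=[-1,1]$, state feedback gives $J^\star=0$. Negating $w_1$ preserves the law of $\mathbf w$ and negates every $b_t$ with $t\ge1$. Under (R2) it changes $\mathbf v$ by an $\ell_2$ sequence. Hence $\mathbb E[b_tv_t]\to0$, and $J(\mathcal M)\ge1$ for every finite $\gamma$.

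**Remark 2.** Take $G=I$. By [3, Theorem 3], stability survives a model error of $\ell_2$ gain $\gamma_\Delta$ if $\gamma<\gamma_\Delta^{-1}(\gamma_{\mathcal F}+1)^{-1}$, where $\gamma_{\mathcal F}$ is the input-to-state gain of the true base loop. For bounded $\gamma_{\mathcal F}$, Theorem 1 shows that this condition can be met with a nominal loss $O(\gamma_\Delta^{s/(2s+1)})$.

### A. Linear plants with nonconvex costs

**Corollary 1.** *Let $f(x,u)=Ax+Bu$ with $A+BK'$ Schur, and let the disturbances satisfy Assumption 1.1. If $l$ is locally Lipschitz, then $\gamma$-RENs achieve $J^\star+O(\gamma^{-1/3})$. If $l$ has a locally Lipschitz gradient, they achieve $J^\star+O(\gamma^{-2/5})$. No larger exponent is valid for all such problems in either case.*

*Proof.* Take for $X$ a large ball in a quadratic norm in which $A+BK'$ is a strict contraction. Then Assumption 1 holds and Theorem 1 applies. The plant (4) is linear and nilpotent, so Theorem 2.2 gives the last claim. ∎

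## IV. A Gain-Bounded REN of Nearly Optimal Cost

Let $H$ be a large integer and set
$$\varepsilon=1/H,\qquad h=\varepsilon^{1/s},\qquad \delta=\varepsilon^2h,\qquad N=H+5,$$
so that $N\delta\le h/2$. The policy quantizes the last $N$ disturbances with mesh $h$. It feeds them to a finite model of the optimal closed loop, restarted about every $H$ steps. The jumps of the quantizer are replaced by ramps of width $\delta$. These three operations cost $h^s$, $1/H$ and $N\delta/h$, each of order $\varepsilon$.

With fixed thresholds, a sample lying on a ramp could perturb $N$ successive outputs, giving a gain of order $\sqrt N/\delta$. We use disjoint ramps for different ages, which removes the factor $\sqrt N$.

### A. Value functions and quantizers

Put $U_H=0$ and
$$U_a(x)=\min_{v\in V}\big\{\ell(x,v)+\mathbb E\,U_{a+1}(g(x,v)+Gw)\big\},\qquad 0\le a<H. \tag{5}$$
Let $\pi_a(x)$ be a minimizer, and let $x^\circ$ minimize $U_0$ on $X$. Conditionally on the past, any policy pays at least $U_0(x^\circ)$ in expectation over $H$ consecutive steps. Therefore
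$$U_0(x^\circ)\le HJ^\star. \tag{6}$$

**Lemma 1.** *For fixed input and disturbance sequences, the map $x_0\mapsto\ell(x_t,v_t)$ is $C\rho^t$-Lipschitz. If $s=2$, so is its gradient. Each $U_a$ is $C$-Lipschitz, and if $s=2$ then $U_a-C|\cdot|^2$ is concave.*

*Proof.* The first claim follows from Assumptions 1.3 and 1.4. For $s=2$, let $T_j$ and $T_j'$ be the Jacobians of step $j$ along the solutions from $x_0$ and $x_0'$. A product of $i$ consecutive Jacobians along one solution has norm at most $L\rho^i$, and $\|T_j-T_j'\|\le C\rho^j|x_0-x_0'|$. Hence
$$T_t\cdots T_1-T_t'\cdots T_1'=\sum_{j=1}^tT_t\cdots T_{j+1}(T_j-T_j')T_{j-1}'\cdots T_1'$$
has norm at most $C\rho^t|x_0-x_0'|$. The chain rule gives the second claim.

By dynamic programming, $U_a(x)$ is the infimum of the expected $(H-a)$-step cost from $x$, over causal maps from the subsequent disturbances to the inputs. Each function in this infimum is $C$-Lipschitz in $x$, with a $C$-Lipschitz gradient if $s=2$. The last claims follow. ∎

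For $0\le j\le N$, define the quantizer of age $j$ coordinatewise by
$$Q_j(y)=\lfloor (y-h/2-j\delta)/h\rfloor.$$
For $j<N$, define the ramp set $R_j=h/2+[j\delta,(j+1)\delta)+h\mathbb Z$. The sets $R_j$ are disjoint and avoid $0$, and $Q_j(0)$ does not depend on $j$. We write $w\in R_j$ when some coordinate of $w$ lies in $R_j$. Then
$$Q_{j+1}(w)=Q_j(w)\ \text{ if }w\notin R_j,\qquad \mathbb P(w\in R_j)\le C\delta/h=C\varepsilon^2. \tag{7}$$

The elements of $\mathcal A=\bigcup_jQ_j(W)$ are called *letters*. Two points with the same letter, at any two ages, differ by at most $2h$ in each coordinate. Put $\bar w(\lambda)=\mathbb E[w\mid Q_0(w)=\lambda]$ if the condition has positive probability. Otherwise let $\bar w(\lambda)$ be any point of $W$ that has letter $\lambda$ at some age.

**Lemma 2.** *For all $j\le N$, $a\le H$ and $z\in g(X\times V)$,*
$$\mathbb E\,\big|\mathbb E[w-\bar w(Q_j(w))\mid Q_j(w)]\big|\le C\varepsilon, \tag{8}$$
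$$\mathbb E\,U_a\big(z+G\bar w(Q_0(w))\big)\le\mathbb E\,U_a(z+Gw)+C\varepsilon. \tag{9}$$

*Proof.* By the definition of $\bar w$, the left side of (8) equals
$$\sum_\lambda\Big|\mathbb E\big[(w-\bar w(\lambda))(\mathbf 1_{Q_j(w)=\lambda}-\mathbf 1_{Q_0(w)=\lambda})\big]\Big|.$$
By (7), this is at most $Ch\,\mathbb P(Q_j(w)\ne Q_0(w))\le ChN\varepsilon^2\le C\varepsilon$.

For $s=1$, (9) follows from Lipschitz continuity. For $s=2$, write $U_a(z+Gw)=F(w)+C|w|^2$, with $F$ concave and $C$-Lipschitz on $W$. Conditional averaging does not increase the mean of the quadratic term. Extend $F$ to a concave Lipschitz function on $\mathbb R^d$. By mollification we may assume it is smooth.

Concavity gives $F(\bar w)-F(w)\le\langle\nabla F(w),\bar w-w\rangle$. On each cell $I$ of $Q_0$, the vector $\bar w-w$ has conditional mean zero. We may thus subtract from $\nabla F$ its Lebesgue average $(\nabla F)_I$. Summing over the cells that meet $W$, the density bound and the $L^1$ Poincaré inequality on cubes give
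$$\mathbb E[F(\bar w)-F(w)]\le Ch\sum_I\int_I|\nabla F-(\nabla F)_I|\le Ch^2\int_{[-2,2]^d}\|\nabla^2F\|.$$
Since $\|\nabla^2F\|\le-\operatorname{tr}\nabla^2F$, the divergence theorem bounds the last integral by $C$. Finally, $h^2=\varepsilon$. ∎

### B. A finite model and its restart rule

Take an $\varepsilon$-net in $X$ that contains $x^\circ$ and has at most $(C/\varepsilon)^n$ points. Let $[\cdot]$ denote rounding to the net. Given letters $\lambda_1,\lambda_2,\dots$, the *model* is
$$\tilde x_0=x^\circ,\qquad \tilde v_i=\pi_i(\tilde x_i),\qquad \tilde x_{i+1}=\big[g(\tilde x_i,\tilde v_i)+G\bar w(\lambda_{i+1})\big]. \tag{10}$$
A *run of length $a$* uses the letters $\lambda_i=Q_{a-i}(w_i)$ for $1\le i\le a$. Its *shadow state* $\hat x_a$ is reached by (1) from $x^\circ$, under the inputs $\tilde v_0,\dots,\tilde v_{a-1}$ and the true disturbances. For $a<H$, let $c_a=\mathbb E\,\ell(\hat x_a,\tilde v_a)$.

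**Lemma 3.** *One has $\frac1H\sum_{a=0}^{H-1}c_a\le J^\star+C\varepsilon$.*

*Proof.* We first compare the shadow state with the model state in a run of length $a$. Let $F_i(x)$ be the stage cost at time $a$ when (1) starts from $x$ at time $i$, with the model inputs and the true disturbances. Then
$$\ell(\hat x_a,\tilde v_a)-\ell(\tilde x_a,\tilde v_a)=\sum_{i=1}^a\big(F_i(\tilde x_i+\zeta_i)-F_i(\tilde x_i)\big).$$
Here $\zeta_i$ is $G(w_i-\bar w(\lambda_i))$ plus a rounding error, which is determined by the letters and has norm at most $\varepsilon$. In particular, $|\zeta_i|\le Ch$. For $s=1$, Lemma 1 bounds the sum by $C\varepsilon$.

For $s=2$, condition on all the letters. The model trajectory is then fixed, the $w_i$ remain independent, and $F_i$ depends only on $w_{i+1},\dots,w_a$. By Lemma 1 and Taylor's formula, term $i$ has conditional mean at most
$$C\rho^{a-i}\big(|\mathbb E[\zeta_i\mid\lambda_1,\dots,\lambda_a]|+h^2\big).$$
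Using (8), we obtain in both cases
$$c_a\le\mathbb E\,\ell(\tilde x_a,\tilde v_a)+C\varepsilon. \tag{11}$$

Now let $m_a=\mathbb E\,U_a(\tilde x_a)$, computed in the run of length $a$. By (5), (9) and the Lipschitz bound on $U_{a+1}$,
$$\mathbb E\,\ell(\tilde x_a,\tilde v_a)\le m_a-\mathbb E\,U_{a+1}\Big(\big[g(\tilde x_a,\tilde v_a)+G\bar w(Q_0(w_{a+1}))\big]\Big)+C\varepsilon.$$
By (7), the runs of lengths $a$ and $a+1$ have the same first $a$ letters, except with probability $Ca\varepsilon^2\le C\varepsilon$. When they do, the rounded point above is the final state of the longer run. The oscillation of $U_{a+1}$ on $X$ is at most $C$. Hence (11) gives $c_a\le m_a-m_{a+1}+C\varepsilon$. Sum over $a$, and use $m_H=0$ and (6). ∎

Fix a ranking of the words in $\mathcal A^6$, and define $\Phi:\mathcal A^N\to V$ as follows. A word of length $N$ has $H$ subwords of length six. The one of lowest rank is the *marker*, with ties resolved in favor of the oldest. If $a$ letters follow the marker, apply (10) to these letters and output $\tilde v_a$. As the only exception, $\Phi$ is zero on the word whose letters all equal $Q_0(0)$.

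The map $\Phi$ can be computed by reading the word once, from oldest to newest. It suffices to store the last five letters, the best rank so far, the model's counter and state, and one bit for the exception. Each step of this automaton has polynomially many states in $1/\varepsilon$ when $n$ and $d$ are fixed.

Define the word at time $t$ by
$$\boldsymbol\lambda^t=\big(Q_{N-1}(w_{t-N+1}),\dots,Q_0(w_t)\big),$$
with $w_i=0$ for $i<0$. Call $t$ *clean* if $w_{t-j}\notin R_j$ for all $0\le j<N$.

### C. Realization as a certified REN

Consider a static ReLU block with input $z$, output $y$, pre-activations $p$ and activations $\nu$. We say that it has *certified gain $\theta$* if, for some diagonal $\Lambda\succ0$,
$$|\Delta y|^2+2\Delta\nu^{\mathsf T}\Lambda(\Delta p-\Delta\nu)\le\theta^2|\Delta z|^2$$
for all $(\Delta z,\Delta\nu)$. Certified gains multiply under composition. Blocks placed side by side have the larger of their gains.

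**Lemma 4.** *Let $z_1,\dots,z_M$ be distinct 0–1 vectors with the same number of ones. Let $y_1,\dots,y_M$ satisfy $\langle y_i,y_i-y_j\rangle\le\mu$ for all $i,j$. For every $\tau>0$, some equilibrium layer with $M$ neurons maps each $z_j$ to $y_j$ and has certified gain $\theta=(1+\mu+\tau)/2$.*

*Proof.* Let $Z$ and $Y$ have columns $z_j$ and $y_j$, and let $n_0=|z_j|^2$. Set $y=Y\nu$ and
$$p=\nu-(Z^{\mathsf T}Z+Y^{\mathsf T}Y+\tau I)\nu+2\theta Z^{\mathsf T}z+b,\qquad b_i=|y_i|^2+\tau-(\mu+\tau)n_0.$$
The equation $\nu=\max(p,0)$ is the optimality condition of a strongly convex quadratic program over $\nu\ge0$, so it has a unique solution. If $z=z_j$ and $\nu$ is the $j$th unit vector, then
$$(p-\nu)_i=(\mu+\tau)(\langle z_i,z_j\rangle-n_0)+\langle y_i,y_i-y_j\rangle+\tau\mathbf 1_{i\ne j}.$$
This is zero for $i=j$ and nonpositive otherwise. That unit vector is therefore the solution. Finally,
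$$|Y\Delta\nu|^2+\Delta\nu^{\mathsf T}(\Delta p-\Delta\nu)\le-|Z\Delta\nu|^2+2\theta\langle Z\Delta\nu,\Delta z\rangle\le\theta^2|\Delta z|^2.\qquad∎$$

**Lemma 5.** *For every ranking there is a $(7L/\delta)$-REN that takes values in $V$, satisfies (R1), and outputs $v_t=\Phi(\boldsymbol\lambda^t)$ at every clean time. Its size is polynomial in $1/\varepsilon$ for fixed dimensions.*

*Proof.* We connect an encoder, delay lines and a readout.

*Splitting a scalar.* Given breakpoints $b_1<\dots<b_M$, put $\nu_0=y$ and $b_0=0$, and let $\nu_i=\max(\nu_{i-1}-b_i+b_{i-1},0)$. Then $\nu_i=\max(y-b_i,0)$ for $i\ge1$. The *piece* $\nu_i-\nu_{i+1}$ is $y-b_i$ clipped to $[0,b_{i+1}-b_i]$. Since $\Delta p_i=\Delta\nu_{i-1}$,
$$\sum_{i=1}^M\big[(\Delta\nu_{i-1}-\Delta\nu_i)^2+2\Delta\nu_i(\Delta p_i-\Delta\nu_i)\big]+(\Delta\nu_M)^2=(\Delta y)^2.$$
Thus the map from $y$ to the vector of all pieces has certified gain 1.

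*Encoder.* Split each coordinate of $w_t$ at the endpoints of all ramp intervals that meet $[-2,2]$. The ramps are disjoint, so each one is a separate piece. Divide the piece of the ramp starting at $h/2+j\delta+ih$ by $\delta$. Outside $R_j$, the result is $\mathbf 1_{Q_j(y)\ge i}$. Differences for consecutive $i$ give the indicators $\mathbf 1_{Q_j(y)=i}$.

Let $z^j(w)$ collect these differences over all coordinates. For $w\in W$ with $w\notin R_j$, it is a 0–1 code for $Q_j(w)$ with exactly $d$ ones. Each piece enters at most two differences. Hence the whole map $w\mapsto(z^0(w),\dots,z^{N-1}(w))$ has certified gain $2/\delta$.

*Delays.* Delay $z^j(w_t)-z^j(0)$ by $j$ steps in a shift register, and then add $z^j(0)$ back. These registers form the state $\xi$. With $P=I$, the change in storage equals the squared increment entering the registers minus the squared increment leaving them. At a clean time, their outputs encode $\boldsymbol\lambda^t$ exactly.

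*Readout.* Encode the states of the automaton by unit vectors. Realize each of its first $N-1$ steps by Lemma 4, with $\mu=1$ and $\tau=1/N$. The input of a step is the current state code together with the next letter code, and unread codes pass through unchanged. Let the last step output $\Phi/L$, using $\mu=2$ and $\tau=1$. The chain has certified gain at most
$$2\big(1+\tfrac1{2N}\big)^{N}\le2\sqrt e.$$
Multiply its output by $L$, and clip each coordinate to $V$ by a splitter with two breakpoints.

Adding the certificates gives the non-strict version of (3), with gain $4\sqrt e\,L/\delta<7L/\delta$.

*Strictness.* Order the variables in blocks along the signal flow: $\Delta w$, the encoder neurons one at a time, the register cells, the layers of Lemma 4, and the clipping neurons one at a time. Every block after the first has its own storage or activation term in (3). This term involves only that block and earlier ones. It is negative definite in that block when the earlier ones vanish.

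Start from $-|\Delta w|^2$ and add these terms in order, each with a sufficiently small positive weight. By Schur complements, the sum remains negative definite. A large multiple of the final form stays negative definite after adding $|\Delta v|^2$. This is a strict certificate for some finite gain. A convex combination that puts almost all its weight on the non-strict certificate proves (3) with $\gamma=7L/\delta$.

The output is a Lipschitz function of the last $N$ disturbances and vanishes when they do. This gives (R1). The encoder, the registers and the $N$ tables all have polynomial size. ∎

### D. Proof of Theorem 1

Draw the ranking uniformly at random, independently of $\mathbf w$, and apply the REN of Lemma 5. Consider a time $t\ge N$ and the $H+1$ blocks of six consecutive disturbances ending at $t-H+1,\dots,t+1$. Call $t$ *regular* if it is clean and no two of these blocks agree to within $2h$ in every entry. Regularity does not depend on the ranking.

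By (7), $t$ fails to be clean with probability at most $C\varepsilon$. Two given blocks agree with probability at most $(Ch)^6\le C\varepsilon^3$. This follows by revealing the samples of the later block in order, and holds also when the blocks overlap. There are at most $H^2$ pairs. Hence $t$ is irregular with probability at most $C\varepsilon$.

Fix disturbances for which $t$ is regular. By (7), $\boldsymbol\lambda^{t+1}$ arises from $\boldsymbol\lambda^t$ by dropping one letter and appending another. The $H+1$ subwords of the combined word are distinct, so their relative ranks are uniformly random. This has two consequences:

- The number $a_t$ of letters after the marker is uniform on $\{0,\dots,H-1\}$.
- The marker changes between $t$ and $t+1$ only if the first or last subword has the lowest rank. This has probability $2/(H+1)$.

At a regular time, let $y_t$ be the shadow state of the run of length $a_t$ that ends at $t$. The first consequence, the bound $\ell\ge0$ and Lemma 3 give
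$$\mathbb E\big[\mathbf 1_{t\text{ regular}}\,\ell(y_t,v_t)\big]\le\frac1H\sum_{a<H}c_a\le J^\star+C\varepsilon.$$

If $t$ and $t+1$ are regular and have the same marker, then $y_{t+1}=g(y_t,v_t)+Gw_{t+1}$. Divide the regular times into maximal intervals with a common marker. On each interval, $x_t$ and $y_t$ solve (1) with the same inputs and disturbances. By contraction, their total costs over the interval differ by at most $C$. An interval ends at a given time with probability at most $2/(H+1)+C\varepsilon$. Each irregular time costs at most $L$. Therefore
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\ell(x_t,v_t)\le J^\star+C\varepsilon, \tag{12}$$
where the expectation includes the ranking.

For each fixed ranking, $\mathbb E\,\ell(x_t,v_t)$ converges as $t\to\infty$. Indeed, for $t\ge N+i$, the stage cost is within $C\rho^i$ of a fixed function of the last $N+i$ disturbances. The left side of (12) is thus the mean of $J$ over finitely many rankings, and one of them has $J\le J^\star+C\varepsilon$.

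The certified gain is $7L/\delta=7LH^{2+1/s}$. Taking the largest $H$ for which this is at most $\gamma$ proves the theorem. ∎

## V. A Lower Bound for All Causal Policies

### A. A cost that records every rounding decision

We use the theorem of Erdős and Sachs [17]: for integers $D,g_0\ge3$, there is a simple $D$-regular graph with girth at least $g_0$ and at most $D^{g_0}$ vertices.

Given integers $q\ge2$ and $k\ge1$, take such a graph with $D=2q$ and $g_0=4k+1$. It has at most $(2q)^{4k+2}$ edges. Orient them along Euler circuits, so that $q$ edges leave each vertex. Label these outgoing edges bijectively by the *centers* $(i-\frac12)/q$, $1\le i\le q$. Write $c(e)$ for the label of $e$, and $e\to e'$ if $e'$ starts where $e$ ends. The girth implies the following property.

**(U)** From any two vertices, there is at most one pair of directed walks of length $k$ that reach the same vertex through different last edges.

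Indeed, such a pair forms a non-backtracking walk of length $2k$ between the two vertices. Two distinct walks of this kind would contain a cycle of length at most $4k$ in their union.

Let $\mathcal C_e\subset V$ be nonempty compact sets, one for each edge, at mutual distance at least $4\sigma$. Let $\varphi_e:\mathbb R^m\to[0,1]$ be smooth, equal to 1 on $\mathcal C_e$, and equal to 0 at distance $\sigma$ or more from $\mathcal C_e$. For the state $x=(y,v^-)\in[-1,1]\times V$ of (4), define
$$\ell(x,v)=1-\sum_{e\to e'}\varphi_e(v^-)\,\varphi_{e'}(v)\Big(1-\tfrac14|y-c(e')|^s\Big). \tag{13}$$
At most one term is nonzero at any point. In particular,
$$\ell(x,v)\ge\tfrac14\min_e|y-c(e)|^s. \tag{14}$$
Consider the policy that walks along the graph, always takes the edge whose label is nearest to $w_t$, and outputs a point of the corresponding set. It attains equality in (14) for $t\ge1$. Hence it is optimal, and $J^\star\le\frac14(2q)^{-s}$.

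**Lemma 6.** *Suppose that $\sigma\le\frac14$, $\sigma q\ge64k$ and $q^2(2\sigma)^k\le1$. Every policy with incremental gain at most $\gamma<(\sigma q)^{2s+1}/4096$ satisfies $J\ge J^\star+\frac14(2q)^{-s}$ for the cost (13).*

*Proof.* Assume that $J\le\frac12(2q)^{-s}$. It suffices to show that $\gamma\ge(\sigma q)^{2s+1}/4096$.

Write $\ell_t=\ell(x_t,v_t)$. Let $e_t$ be the edge whose set is nearest to $v_t$, with a fixed rule for ties. Then $\ell_t\ge\frac14|w_t-c(e_t)|^s$.

Call $t$ *bad* if $\ell_t\ge\sigma^s/4$, and *imprecise* if $|w_t-c(e_t)|\ge8/q$. Let $\beta_t$ and $\iota_t$ be the probabilities of these events. By Markov's inequality, their upper Cesàro limits satisfy
$$\bar\beta\le(\sigma q)^{-s},\qquad \bar\iota\le\tfrac18. \tag{15}$$
If $t\ge1$ is not bad, then
$$e_{t-1}\to e_t,\qquad \operatorname{dist}(v_t,\mathcal C_{e_t})<\sigma,\qquad |w_t-c(e_t)|<\sigma. \tag{16}$$

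Choose an even integer $S$ between $(\sigma q)^s/64$ and $(\sigma q)^s/32$. Then $S\ge k$. In this proof, put $\delta=16/(qS)$. Fix $t\ge S+k$ and let $\mathcal T=\{t-S+1,\dots,t\}$.

Take independent uniform signs $\chi_i$, independent of $\mathbf w$. Set $w_i'=w_i+\delta\chi_i \pmod 1$ for $i\in\mathcal T$, and $w_i'=w_i$ otherwise. The two sequences have the same law. Primes refer to the response to $\mathbf w'$. Let $\mathcal F_i$ be generated by the disturbances and signs up to time $i$.

*Step 1: the two responses round differently.* Fix $i\in\mathcal T$ and condition on $\mathcal F_{i-1}$. By causality, $c(e_i)=r(w_i)$ and $c(e_i')=r'(w_i')$ for fixed functions $r,r'$ on the circle $\mathbb R/\mathbb Z$. For $y$ uniform on the circle, the conditional probability that these labels differ is
$$\begin{aligned}
&\tfrac12\mathbb P\big(r(y)\ne r'(y+\delta)\big)+\tfrac12\mathbb P\big(r(y)\ne r'(y-\delta)\big)\\
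&\qquad\ge\tfrac12\mathbb P\big(r'(y)\ne r'(y+2\delta)\big)\ \ge\ \tfrac1S\,\mathbb P\big(r'(y)\ne r'(y+16/q)\big).
\end{aligned}$$
The last inequality chains $S/2$ shifts of length $2\delta$.

The hypotheses give $q\ge256$, so the points $y$ and $y+16/q\pmod 1$ are at least $16/q$ apart. They cannot both lie at distance less than $8/q$ from the same center. The last probability is therefore at least $1-2\,\mathbb P(i\text{ is imprecise for }\mathbf w'\mid\mathcal F_{i-1})$.

Let $\mathcal D$ be the event that the labels differ at some time in $\mathcal T$. The probability that they first differ at $i$ is at least $(1-\mathbb P(\mathcal D)-2\iota_i)/S$. Summing over $i$ gives
$$\mathbb P(\mathcal D)\ge\frac12-\frac1S\sum_{i\in\mathcal T}\iota_i. \tag{17}$$

*Step 2: the difference persists until time $t$.* Let $\mathcal T^+=\{t-S-k+1,\dots,t\}$. Suppose that $\mathcal D$ occurs, that neither response has a bad time in $\mathcal T^+$, and that $e_t=e_t'$. Let $j\in\mathcal T$ be the last time with $e_j\ne e_j'$. By (16), these two edges end at the same vertex.

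The edges at times $j-k+1,\dots,j$ then form the pair of walks in (U) that starts from the endpoints of $e_{j-k}$ and $e_{j-k}'$. This pair, and hence its labels, is determined by $\mathcal F_{j-k}$. By (16), each of the $k$ fresh samples $w_{j-k+1},\dots,w_j$ must lie within $\sigma$ of a prescribed center. For a given $j$, this has probability at most $(2\sigma)^k$.

Let $\mathcal E$ be the event that $e_t\ne e_t'$, that $t$ is bad for neither response, and that no coordinate of $\mathbf w'$ was reduced modulo 1. A reduction has probability at most $S\delta=16/q$. The hypotheses give $S(2\sigma)^k+16/q\le\frac18$. Hence (17) yields
$$\mathbb P(\mathcal E)\ge\frac38-\frac1S\sum_{i\in\mathcal T}\iota_i-2\sum_{i\in\mathcal T^+}\beta_i. \tag{18}$$

*Step 3: a small gain makes $\mathcal E$ rare.* Condition on the samples before $\mathcal T$. As a function of $w=(w_i)_{i\in\mathcal T}\in[0,1]^S$, let $\psi$ be the distance from $v_t$ to $\bigcup_e\mathcal C_e$, clipped to $[\sigma,2\sigma]$. By (R2), $\psi$ is $\gamma$-Lipschitz. Its gradient vanishes almost everywhere on $\{\psi=\sigma\}$, and $\psi>\sigma$ implies that $t$ is bad. Averaging over all samples gives $\mathbb E|\nabla\psi|\le\gamma\beta_t$.

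On $\mathcal E$, the function $\psi$ equals $\sigma$ at both ends of the segment from $w$ to $w+\delta\chi$. It equals $2\sigma$ somewhere between them, because the open $2\sigma$-neighborhoods of the sets $\mathcal C_e$ are disjoint. Its variation along the segment is thus at least $2\sigma$.

For each $\tau$, the point $w+\tau\chi\pmod 1$ is uniform and independent of $\chi$. Also, $\mathbb E|\langle z,\chi\rangle|\le|z|$ for every fixed $z$. The theorems of Rademacher and Fubini now give
$$2\sigma\,\mathbb P(\mathcal E)\le\int_0^\delta\mathbb E\,\big|\langle\nabla\psi(w+\tau\chi\bmod1),\chi\rangle\big|\,d\tau\le\delta\gamma\beta_t. \tag{19}$$

Combine (18) and (19), average over $t$, and use $|\mathcal T^+|\le2S$. By (15),
$$\frac{\delta\gamma\bar\beta}{2\sigma}\ge\frac38-\bar\iota-4S\bar\beta\ge\frac18.$$
Since $\bar\beta\le(\sigma q)^{-s}$ and $\delta\le1024\,q^{-1}(\sigma q)^{-s}$, we conclude that $\gamma\ge(\sigma q)^{2s+1}/4096$. ∎

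### B. Proof of Theorem 2

*Part 1.* Take
$$\sigma=\tfrac14,\qquad q=\big\lceil4(4097\gamma)^{1/(2s+1)}\big\rceil,\qquad k=\lceil2\log_2q\rceil.$$
Lemma 6 applies for large $\gamma$. Let $m$ be a power of two that is at least the number of edges, and let $V=[-m^{-1/2},m^{-1/2}]^m$. Take $\mathcal C_e=\{z_e\}$, where the $z_e$ are distinct rows of a normalized Hadamard matrix. They lie in $V$ at mutual distance $\sqrt2\ge4\sigma$.

Use $\varphi_e(v)=\varphi(16|v-z_e|^2)$ for one fixed smooth cutoff $\varphi$. The terms of (13) have disjoint supports. Hence the Lipschitz constant of $\ell$ and, for $s=2$, the operator norms of its derivatives of each order are bounded independently of $q$ and $m$. With $X=[-1,1]\times V$, Assumption 1 holds for an absolute constant $L_0$. The gap is at least $\frac14(2q)^{-s}\ge c\gamma^{-s/(2s+1)}$.

*Part 2.* We place infinitely many copies of (13) in one input space. Fix an integer $r\ge2$ and a small $\alpha\in(0,1)$. For a large integer $q_1$, put
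$$q_{j+1}=\lceil q_j^{1+\alpha}\rceil,\qquad \sigma_j=q_j^{-\alpha},\qquad k=\lceil3/\alpha\rceil,\qquad m=\lceil4(4k+3)/\alpha^2\rceil.$$
Every triple $(q_j,\sigma_j,k)$ satisfies the hypotheses of Lemma 6. The graph of level $j$ has at most $q_j^{4k+3}$ edges.

Let $V=[0,1]^m$ be the cube of level 0. Inside each cube of level $j-1$, place closed cubes of side $4\sigma_j$ at mutual distance at least $4\sigma_j$, one for each edge of level $j$. There is room for them. The ratio of successive side lengths is at least $q_j^{\alpha^2/2}$, so at least $q_j^{\alpha^2/4}$ cubes fit along each axis, and $q_j^{m\alpha^2/4}\ge q_j^{4k+3}$.

Let $\mathcal C^j_e$ be the union of the level-$j$ cubes assigned to $e$. Products of one-dimensional cutoffs give functions $\varphi^j_e$ whose derivatives up to order $r$ are $O(\sigma_j^{-r})$, with constants depending only on $m$ and $r$. Let $\ell^j$ be the resulting cost (13), and set
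$$\ell=\sum_{j\ge1}\sigma_j^{r+1}\ell^j.$$
Since $\sum_j\sigma_j<\infty$, this cost is Lipschitz for $s=1$ and of class $C^r$ for $s=2$. Thus Assumption 1 holds.

Any choice of one edge per level determines nested cubes, and hence a point of $V$. A single policy can therefore attain equality in (14) at all levels at once. Since (14) holds pointwise at every level, the gap of any policy for $\ell$ is at least $\sigma_j^{r+1}$ times its gap for $\ell^j$, for each $j$.

Given a large $\gamma$, take the least $j$ with $q_j^{(1-\alpha)(2s+1)}>4096\gamma$. Then
$$q_j\le2\,(4096\gamma)^{\frac{1+\alpha}{(1-\alpha)(2s+1)}}.$$
By Lemma 6, the gap is at least $\frac14\sigma_j^{r+1}(2q_j)^{-s}$. This is bounded below by a positive constant times $\gamma^{-\kappa(\alpha)}$, where
$$\kappa(\alpha)=\frac{(s+(r+1)\alpha)(1+\alpha)}{(1-\alpha)(2s+1)}.$$
As $\alpha\to0$, this exponent tends to $s/(2s+1)$. Choosing $\alpha$ with $\kappa(\alpha)<s/(2s+1)+\eta$ completes the proof. ∎

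## VI. Conclusions

Under Assumption 1, an incremental gain bound $\gamma$ costs $\Theta(\gamma^{-1/3})$ in the worst case over Lipschitz problems and $\Theta(\gamma^{-2/5})$ over smooth ones, with constants independent of the state and input dimensions. Certified RENs attain both rates. In this setting, the RENs of Neur-SLS therefore leave no asymptotic optimality gap, and no other parametrization offers a better worst-case exponent.

Our hard instances use many inputs, and particular problems can be much easier. The exact exponents for few inputs remain open. Our construction also uses equilibrium layers and a known model. Polynomial-size acyclic realizations, dependent or unbounded disturbances, and training methods that attain these rates are left for future work.
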